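# Quantum Nondemolition Variables of Linear Quantum Systems beyond the Kalman Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman decomposition of a linear quantum system exhibits one quantum-mechanics-free subsystem (QMFS), the uncontrollable/observable one. This paper asks which other quantum nondemolition (QND) variables exist. We admit arbitrary, possibly nonlinear, functions of the observable system variables. For a controllable system, these are all of its observables. We characterize the QMFSs formed by such functions in every linear quantum system. In a controllable system, each QMFS consists of functions of commuting quadratures and modular variables, and quadratures suffice if the system is Hurwitz stable. When the controllable/observable subsystem is Hurwitz stable, we give a necessary and sufficient condition for the Kalman decomposition to account for all QND variables of this class. Finally, deciding whether a nonconstant QND variable exists is shown to be NP-hard, even for Hurwitz stable systems with one input field. For Hurwitz stable passive systems, a polynomial greatest common divisor decides it.

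## I. Introduction

An observable that commutes with itself at all times can be monitored without a quantum back-action limit. Such QND variables were introduced for the detection of weak forces [1]. Tsang and Caves extended the notion to families of observables, which they called QMFSs [2]. Linear quantum systems provide many of the examples, notably in opto-mechanics [3].

Systems theory offers a way to find them. Yamamoto described QND variables as uncontrollable and observable variables [4]. Zhang, Grivopoulos, Petersen and Gough constructed the quantum Kalman decomposition and showed that its uncontrollable/observable variables $p_h$ form a QMFS [5], [6]. The canonical form was refined in [7]. Recent work gives sufficient conditions for engineering such variables [8] and develops a finite-level analogue [9].

In this literature, the QND variables of a linear system are located in $p_h$. The commutator definition adopted in [5] is wider, since it requires neither linearity nor freedom from noise. For instance, it is satisfied by a quadrature of a resonant damped cavity, in line with a remark on decohering systems in [2]. It is therefore natural to ask: *which QND variables does the Kalman decomposition miss, and can they be found as efficiently as $p_h$?*

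We answer this question for *accessible* observables, meaning functions of $p_h$ and of the controllable/observable ($co$) variables $x_{co}$. In a controllable system every observable is accessible. The main results are as follows.

1. In any linear quantum system, an accessible QMFS consists of functions of $p_h$ and of Weyl operators of $x_{co}$ whose coefficients depend on $p_h$. We give the exact condition on these coefficients (Theorem 4.1).
2. In a controllable system, each QMFS consists of functions of quadratures and modular variables. In a Hurwitz stable system, it consists of functions of a linear QMFS (Theorem 4.2).
3. If the $co$ subsystem is Hurwitz stable, we determine exactly when every accessible QND variable is a function of $p_h$ (Theorem 4.4). The criterion involves resonances, because $p_h$ can serve as a clock for $x_{co}$.
4. The existence of a nonconstant QND variable is NP-hard to decide, even for Hurwitz stable systems with one input field (Theorem 5.1). In contrast, $p_h$ is found by Gaussian elimination.

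The main idea is that displacing the input field translates the system at one time independently of an earlier time. Every accessible QMFS thus extends to a translation-invariant one. Translation-invariant operator algebras are understood through Werner's quantum harmonic analysis [10], which we use in the form given by Fulsche and Rodriguez Rodriguez [11].

Several other works are related. The static precedent for item 2 is the description of commuting functions of position and momentum [12], [13], and the modular variables are those of [14]. Decoherence-free algebras of Gaussian semigroups are also generated by Weyl operators [15]. Degenerate invariant subspaces, which produce QND variables here, appear as obstructions to cascade realization in [16]. A different hardness question, on decoherence-free subspaces of Lindbladians, is studied in [17].

Section II fixes the model. Section III treats linear QND variables and passive systems, and Section IV contains the general classification. Complexity is the subject of Section V. Two applications follow in Section VI, and Section VII concludes.

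### Notation

1. $\mathbb J_k=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix}$, and $X^\sharp=-\mathbb J_rX^\top\mathbb J_k$ for a real $2k\times2r$ matrix $X$.
2. On $\mathbb R^{2k}$, let $\omega(\xi,\eta)=\xi^\top\mathbb J_k\eta$. The *radical* of a subspace $V$ is $\operatorname{rad}V=\{\eta\in V:\omega(V,\eta)=0\}$. The subspace is *degenerate* if $\operatorname{rad}V\ne\{0\}$.
3. An *observable* is a self-adjoint system operator, possibly unbounded. Observables *commute* if their spectral projections do. An observable is a *function of* a family of operators if its spectral projections lie in the von Neumann algebra generated by that family.

## II. Linear Quantum Systems

We use the real quadrature representation of [5]. A system of $n$ oscillators, with $[x,x^\top]=i\mathbb J_n$, is driven by $m$ fields, with $[u(t),u(s)^\top]=i\mathbb J_m\delta(t-s)$. It obeys
$$\dot x=Ax+Bu,\qquad y=Cx+u,\tag{1}$$
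where $A=\mathbb J_nH-\frac12C^\sharp C$, $B=-C^\sharp$, and $H$ is real symmetric. A real pair $(A,B)$ has this form exactly when
$$A\mathbb J_n+\mathbb J_nA^\top+B\mathbb J_mB^\top=0.\tag{2}$$
In that case $C=-B^\sharp$ and $H=-\mathbb J_n(A+\frac12BB^\sharp)$. Since $x(s)$ commutes with later inputs,
$$[x(t),x(s)^\top]=ie^{A(t-s)}\mathbb J_n,\qquad t\ge s.\tag{3}$$
If $A$ is Hurwitz, then (2) gives $\mathbb J_n=\int_0^\infty e^{At}B\mathbb J_mB^\top e^{A^\top t}dt$, so the system is controllable.

A general system operator evolves by $j_t(X)=U_t^*(X\otimes I)U_t$, where $U_t$ is the strongly continuous unitary evolution of system and fields. In particular, $j_t(e^{i\xi^\top x})=e^{i\xi^\top x(t)}$.

**Definition 2.1** ([2], [5]). A family of observables is a *QMFS* if $j_t(F)$ and $j_s(G)$ commute for all members $F,G$ and all $t,s\ge0$. A single observable with this property is a *QND variable*. A QMFS is *linear* if it equals $\{\xi^\top x:\xi\in K\}$ for a subspace $K$.

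A family is a QMFS exactly when the von Neumann algebra $\mathfrak M$ that it generates satisfies $[j_t(\mathfrak M),j_s(\mathfrak M)]=0$ for all $t,s$. We then call $\mathfrak M$ a QMFS as well.

By [6, Theorem 1], a real symplectic change of variables puts (1) in the Kalman canonical form of [5]. We do not need this transformation to be orthogonal. The observable variables are $x_{co}$, with $2n_1$ entries, and $p_h$, with $n_3$ entries. They satisfy
$$\dot x_{co}=A_{co}x_{co}+A_{21}p_h+B_{co}u,\qquad \dot p_h=A_hp_h,\tag{4}$$
where $A_h$ is the matrix called $A_h^{22}$ in [5]. The pair $(A_{co},B_{co})$ is controllable. The entries of $p_h$ commute with each other and with every $x_{co}(t)$, and
$$[x_{co}(t),x_{co}(s)^\top]=ie^{A_{co}(t-s)}\mathbb J_{n_1},\qquad t\ge s.\tag{5}$$

**Definition 2.2.** Let $\mathfrak O$ be the von Neumann algebra generated by $x_{co}$ and $p_h$, or equivalently by the entries of $CA^kx$, $k\ge0$. An observable is *accessible* if its spectral projections lie in $\mathfrak O$.

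For a controllable system we may take $x_{co}=x$, so every observable is accessible.

Write $W(\xi)=e^{i\xi^\top x_{co}}$. Let $\tau_r$ be the automorphism that sends $x_{co}$ to $x_{co}+r$ and fixes $p_h$. We will use the following known result.

**Proposition 2.1** ([11, Proposition 3.8 and Corollary 3.4]). *A von Neumann algebra on $L^2(\mathbb R^{n_1})$ that is invariant under all $\tau_r$, $r\in\mathbb R^{2n_1}$, is generated by the operators $W(\xi)$ that it contains.*

## III. Linear QND Variables

This section describes linear QMFSs geometrically and then treats passive systems.

**Proposition 3.1.** *The variables $\xi^\top x$, $\xi\in K$, form a QMFS if and only if $K\subset\operatorname{rad}V$ for some $A^\top$-invariant subspace $V$.*

*Proof:* By (3), the QMFS condition reads $\omega((A^\top)^kK,K)=0$ for all $k\ge0$. If it holds, take $V=\sum_k(A^\top)^kK$. Conversely, if $K\subset\operatorname{rad}V$, then $(A^\top)^kK\subset V$ is $\omega$-orthogonal to $K$. ∎

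The QMFS $p_h$ corresponds to one choice of $V$, the row space of the observability matrix.

**Remark 3.1.** The other choices also have an operational meaning. Attach an extra field through the coupling operator $\xi^\top x$. This leaves $A$ unchanged. The transfer function from the new $p_{\rm in}$ to the new $q_{\rm out}$ is $2\xi^\top(sI-A)^{-1}\mathbb J_n\xi$. Hence this probe evades its own back-action exactly when $\xi^\top x$ is a QND variable, although that variable may be driven by the original inputs.

For a passive system, the annihilation operators obey $\dot a=\mathcal Aa-\mathcal C^\dagger b$, with $\mathcal A+\mathcal A^\dagger=-\mathcal C^\dagger\mathcal C$. Let $\chi$ be the characteristic polynomial of $\mathcal A$, and let $\chi^\#$ have the conjugate coefficients. Their monic greatest common divisor $\chi_0$ is a real polynomial.

**Theorem 3.1.** *In a Hurwitz stable passive system, every linear QMFS has dimension at most $\deg\chi_0$. A nonzero one exists if and only if $\deg\chi_0\ge1$. If $m=1$, the bound is attained.*

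*Proof:* For $c\in\mathbb C^n$, let $F_c=c^\dagger a+(c^\dagger a)^*$. Then
$$[F_c(t),F_{c'}(s)]=2i\operatorname{Im}\big(c^\dagger e^{\mathcal A(t-s)}c'\big),\qquad t\ge s.$$
Let the columns of $N$ give a real basis of a QMFS of dimension $r$. The matrix $N^\dagger e^{\mathcal At}N$ is real for all $t\ge0$ and positive definite at $t=0$. It therefore has a real minimal realization of order at least $r$. The characteristic polynomial of this realization is real and divides $\chi$, so it divides $\chi_0$. This proves the bound.

Suppose that $\chi_0(\lambda)=0$. If $\lambda$ is real, an eigenvector $c$ gives a QND variable $F_c$. Otherwise let $c=v_1+v_2$, where $v_1,v_2$ are unit eigenvectors for $\lambda,\lambda^*$. Then
$$c^\dagger e^{\mathcal At}c=e^{\lambda t}(1+v_2^\dagger v_1)+e^{\lambda^*t}(1+v_1^\dagger v_2)$$
is real, so $F_c$ is again a QND variable.

Finally, let $m=1$ and $f_c(t)=\mathcal Ce^{\mathcal At}c$. Stability and $\mathcal A+\mathcal A^\dagger=-\mathcal C^\dagger\mathcal C$ give
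$$c^\dagger e^{\mathcal At}c'=\int_0^\infty f_c(s)^*f_{c'}(s+t)\,ds.$$
In particular $c\mapsto f_c$ is injective, so its range is the whole solution space of $\chi(d/dt)f=0$. The real solutions of $\chi_0(d/dt)f=0$ now give a QMFS of dimension $\deg\chi_0$. ∎

## IV. General QND Variables

We now drop linearity. Subsection IV-A reduces every accessible QMFS to Weyl operators. Subsections IV-B and IV-C solve the resulting condition, first for controllable systems and then for systems with a stable $co$ subsystem.

### A. Reduction to Weyl operators

For a von Neumann algebra $\mathfrak M\subset\mathfrak O$, let $\widehat{\mathfrak M}$ be the algebra generated by $p_h$ and all translates $\tau_r(\mathfrak M)$. Two lemmas prepare the main theorem.

**Lemma 4.1.** *If $\mathfrak M$ is a QMFS, then so is $\widehat{\mathfrak M}$.*

*Proof:* Take $v_0\in\mathbb R^{2n_1}$ and $f\in L^2(\mathbb R^+;\mathbb R^{2m})$. Conjugation by a displacement operator of system and fields is an automorphism $\alpha$ with
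$$x_{co}\mapsto x_{co}+v_0,\qquad p_h\mapsto p_h,\qquad u\mapsto u+f.$$
By (4), it sends $x_{co}(t)$ to $x_{co}(t)+v(t)$, where $\dot v=A_{co}v+B_{co}f$ and $v(0)=v_0$. Hence
$$\alpha\circ j_t=j_t\circ\tau_{v(t)}\quad\text{on }\mathfrak O.\tag{6}$$
Indeed, both sides are normal $*$-homomorphisms, and they agree on the exponentials of $x_{co}$ and $p_h$.

Fix $t>s\ge0$ and $r,r'\in\mathbb R^{2n_1}$. Put $v_0=e^{-A_{co}s}r'$. By controllability, some $f$ supported in $[s,t]$ steers $v(s)=r'$ to $v(t)=r$. For $X,Y\in\mathfrak M$, apply $\alpha$ to $[j_t(X),j_s(Y)]=0$. By (6),
$$[j_t(\tau_rX),\,j_s(\tau_{r'}Y)]=0.$$
Letting $t\downarrow s$ gives the same identity at equal times. Finally, $p_h(t)=e^{A_ht}p_h$ commutes with $j_s(\mathfrak O)$ for every $s$. The generators of $\widehat{\mathfrak M}$ thus commute at all pairs of times. ∎

Diagonalize $p_h$ and denote its value by $z\in\mathbb R^{n_3}$. The algebra $\mathfrak O$ becomes the algebra of essentially bounded measurable fields $z\mapsto X(z)$ of operators on $L^2(\mathbb R^{n_1})$, with respect to Lebesgue measure. If $n_3=0$, there is a single value of $z$.

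**Lemma 4.2.** *There are bounded Borel maps $\xi_k:\mathbb R^{n_3}\to\mathbb R^{2n_1}$, $k=1,2,\dots$, such that $\widehat{\mathfrak M}$ is generated by $p_h$ and the unitaries*
$$W_k=\exp\big(i\,\xi_k(p_h)^\top x_{co}\big).\tag{7}$$

*Proof:* We use two facts on direct integrals [18, Part II, Ch. 3]. First, the algebra generated by $p_h$ and countably many operator fields is the direct integral of the algebras generated by their values. Second, the commutants of these algebras are again generated by the values of countably many measurable fields.

Let $X_1,X_2,\dots$ generate $\mathfrak M$. Let $\mathfrak N_z$ be generated by the operators $\tau_r(X_j(z))$ with $r$ rational. Since $r\mapsto\tau_r(X)$ is strongly continuous, each $\mathfrak N_z$ is translation invariant, and $\widehat{\mathfrak M}=\int^\oplus\mathfrak N_z\,dz$. By Proposition 2.1, $\mathfrak N_z$ is generated by the $W(\xi)$ with $\xi$ in
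$$\Gamma_z=\{\xi:W(\xi)\in\mathfrak N_z\}.$$

Outside a null set, the commutants $\mathfrak N_z'$ are generated by Borel fields $Y_l(z)$. Then $\xi\in\Gamma_z$ means that $[W(\xi),Y_l(z)]=0$ for all $l$, which is a Borel condition on $(z,\xi)$.

Enumerate the open balls $O_k$ with rational centre and radius. The Jankov–von Neumann selection theorem [19, Theorem 18.1] gives a Lebesgue measurable choice $\xi_k(z)\in\Gamma_z\cap O_k$ wherever this set is nonempty. Put $\xi_k(z)=0$ elsewhere, and modify $\xi_k$ on a null set to make it Borel. For almost every $z$, the points $\xi_k(z)$ are dense in $\Gamma_z$. The operators $W(\xi_k(z))$ therefore generate $\mathfrak N_z$, and the first fact completes the proof. ∎

From now on, write $\phi_t=e^{A_ht}$ and $M=A_{co}^\top$.

**Theorem 4.1.** *In any linear quantum system, a family of accessible observables is a QMFS if and only if its members are functions of $p_h$ and of countably many unitaries (7), where the $\xi_k$ are Borel maps such that, for all $k,l$ and $t\ge0$,*
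$$\omega\big(e^{Mt}\xi_k(\phi_tz),\ \xi_l(z)\big)\in2\pi\mathbb Z\quad\text{for almost every }z.\tag{8}$$
*Each $\xi_k$ can be chosen bounded.*

*Proof:* We have $j_t(W_k)=\exp(i\,\xi_k(\phi_tp_h)^\top x_{co}(t))$. This is clear when $\xi_k$ takes finitely many values, and it follows in general by pointwise approximation. For $t\ge s$, the Weyl relations and (5) give
$$j_t(W_k)\,j_s(W_l)=e^{-i\psi(p_h)}\,j_s(W_l)\,j_t(W_k),$$
where $\psi(z)=\omega(e^{M(t-s)}\xi_k(\phi_tz),\xi_l(\phi_sz))$. The map $\phi_s$ and its inverse preserve null sets. Hence $p_h$ and the $W_k$ generate a QMFS exactly when (8) holds. This proves sufficiency. Necessity follows by applying Lemmas 4.1 and 4.2 to the algebra generated by the family. ∎

### B. Controllable systems

Here $p_h$ is absent, and Theorem 4.1 applies to all observables.

**Theorem 4.2.** *Let (1) be controllable. A family of observables is a QMFS if and only if its members are functions of*
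$$F_1,\dots,F_r,\qquad e^{i\sqrt{2\pi}\,Q_j},\quad e^{i\sqrt{2\pi}\,P_j}\quad(j=1,\dots,d),\tag{9}$$
*where $F_k,Q_j,P_j$ are linear variables whose only nonzero commutators, over all $t,s\ge0$, are*
$$[Q_j(t),P_j(s)]=i.$$
*Any such variables satisfy $2d\le\dim\operatorname{Ker}A$. In particular, every QMFS of a Hurwitz stable system consists of functions of a linear QMFS.*

*Proof:* Sufficiency follows from the Weyl relations.

For necessity, the maps $\xi_k$ of Theorem 4.1 are now constant vectors. Let $\Gamma$ be the additive group they generate, and let $K$ be its span. The left side of (8) is continuous in $t$ and lies in $2\pi\mathbb Z$, so it is constant. By (3), bilinearity and antisymmetry,
$$[\xi^\top x(t),\eta^\top x(s)]=i\,\omega(\xi,\eta)\qquad(\xi,\eta\in K;\ t,s\ge0).\tag{10}$$

The image of $\Gamma$ spans the symplectic space $K/\operatorname{rad}K$, and $\omega/2\pi$ is integer-valued on it. Choose a vector space basis from this image. The image contains the lattice generated by that basis and lies in the dual lattice, so it is itself a lattice. By the normal form for integral alternating forms, it has a $\mathbb Z$-basis $\alpha_1,\beta_1,\dots,\alpha_d,\beta_d$ whose only nonzero pairings are $\omega(\alpha_j,\beta_j)=2\pi\ell_j$, with $\ell_j$ positive integers. Lift this basis to $K$ and set
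$$Q_j=\frac{\alpha_j^\top x}{\sqrt{2\pi}},\qquad P_j=\frac{\beta_j^\top x}{\ell_j\sqrt{2\pi}}.$$
Let $F_1,\dots,F_r$ correspond to a basis of $\operatorname{rad}K$. By (10), the commutators are as stated. Every $W(\xi)$ with $\xi\in\Gamma$ lies in the algebra generated by (9).

To prove the bound, let $K_0$ be the span of the coefficient vectors of the $Q_j$ and $P_j$, and let $V=\sum_k(A^\top)^kK_0$. The commutators are constant in time, so differentiating (3) gives $\omega(A^\top V,K_0)=0$. Since $K_0$ is nondegenerate, $A^\top V\cap K_0=\{0\}$. Thus
$$2d\le\dim V-\dim A^\top V\le\dim\operatorname{Ker}A.$$
A Hurwitz stable system is controllable and has $\operatorname{Ker}A=\{0\}$, so $d=0$. ∎

Each $F_k$ and each $Q_j$ is itself a linear QND variable. Proposition 3.1 and Theorem 3.1 therefore give the following.

**Corollary 4.1.** *A controllable system has a nonconstant QND variable if and only if $A^\top$ has a degenerate invariant subspace. A Hurwitz stable passive system has one if and only if $\deg\chi_0\ge1$.*

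### C. Systems with a stable co subsystem

When $p_h$ is present, the QND quadratures of $x_{co}$ can move with it. The prototype is the rotating quadrature of [1], with $p_h$ in the role of the clock.

Call $p_h$ *oscillatory* if $\phi_t$ is bounded for $t\in\mathbb R$. This includes the case $n_3=0$. The matrix $A_h$ is then similar to a skew-symmetric matrix, so $\phi_t$ preserves a nondegenerate Gaussian probability measure $\mu$.

A *covariant field* is a Borel family of subspaces $V(z)\subset\mathbb R^{2n_1}$ such that, for each real $t$,
$$e^{Mt}V(\phi_tz)=V(z)\quad\text{for almost every }z.\tag{11}$$

**Theorem 4.3.** *Let $A_{co}$ be Hurwitz and $p_h$ oscillatory. A family of accessible observables is a QMFS if and only if there is a covariant field $V$ such that its members are functions of $p_h$ and of countably many variables $\xi_k(p_h)^\top x_{co}$, with $\xi_k$ Borel and $\xi_k(z)\in\operatorname{rad}V(z)$ almost everywhere.*

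*Proof:* For such $\xi_k$, the left side of (8) vanishes by (11). Applying Theorem 4.1 to all rational multiples of the $\xi_k$ proves sufficiency.

Conversely, take bounded maps $\xi_k$ from Theorem 4.1. Define
$$\zeta_k(t,z)=e^{Mt}\xi_k(\phi_tz),\qquad V_k(z)=\operatorname{Range}\int_0^\infty\zeta_k(t,z)\zeta_k(t,z)^\top dt.$$
For $T\ge0$, the space $e^{MT}V_k(\phi_Tz)$ is the smallest subspace containing $\zeta_k(t,z)$ for almost every $t\ge T$. It is therefore contained in $V_k(z)$. The two dimensions have the same $\mu$-integral, so the spaces coincide almost everywhere. The case $T<0$ follows by substitution. Thus each $V_k$ is covariant, and so is $V=\sum_kV_k$.

By Fubini's theorem, there is a $t$ such that $\zeta_k(t,z)\in V_k(z)$ for almost every $z$. Covariance then gives $\xi_k(z)\in V_k(z)$ almost everywhere.

Fix $k$ and $l$. Since $M$ is Hurwitz, there is a $T$ such that $|\omega(\zeta_k(t,z),\xi_l(z))|<2\pi$ for all $t\ge T$ and all $z$. By (8), this pairing vanishes for almost every such $(t,z)$. Hence $\xi_l(z)$ is $\omega$-orthogonal to $e^{MT}V_k(\phi_Tz)=V_k(z)$ almost everywhere. As $k$ is arbitrary, $\xi_l(z)\in\operatorname{rad}V(z)$. ∎

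It remains to identify the values of covariant fields. For oscillatory $p_h$, let $\Lambda\subset i\mathbb R$ be the additive group generated by the eigenvalues of $A_h$. Let $\Pi_\lambda$ denote the spectral projections of $M$.

**Definition 4.1.** A subspace of $\mathbb R^{2n_1}$ is *invariant modulo $\Lambda$* if its complexification is invariant under the nilpotent part $M-\sum_\lambda\lambda\Pi_\lambda$, and under $\sum_{\lambda\in\lambda_0+\Lambda}\Pi_\lambda$ for every $\lambda_0$.

If no two distinct eigenvalues of $M$ differ by an element of $\Lambda$, this is ordinary $M$-invariance.

**Lemma 4.3.** *Let $p_h$ be oscillatory.*

*(i) Almost every value of a covariant field is invariant modulo $\Lambda$.*

*(ii) If $V_0$ is invariant modulo $\Lambda$, there is a covariant field with values in the closure of $\{e^{Mt}V_0:t\in\mathbb R\}$.*

*Proof:* Write $M=R+S$, where $S=\sum_\lambda i\operatorname{Im}(\lambda)\Pi_\lambda$. The matrices $R$ and $S$ are real and commute, and $R$ has real spectrum. Use the inner product $\sum_\lambda(\Pi_\lambda a)^\dagger\Pi_\lambda b$, which is real on real vectors. It makes the $\Pi_\lambda$ orthogonal projections and $e^{St}$ an isometry. Since $\operatorname{Re}\lambda$ is constant on cosets of $\Lambda$, a subspace with orthogonal projector $P$ is invariant modulo $\Lambda$ exactly when it is $R$-invariant and
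$$\Pi_\lambda P\,\Pi_\nu=0\quad\text{whenever }\nu-\lambda\notin\Lambda.\tag{12}$$

(i) Apply Poincaré recurrence for $\phi_1$ to the preimages under $V$ of a countable base of open sets of subspaces. For almost every $z$, there are integers $t_j\to\infty$ with
$$e^{-Mt_j}V(z)=V(\phi_{t_j}z)\to V(z).$$
The Plücker vector of $e^{-Rt}V(z)$ is a finite sum of terms $t^ke^{at}w_{k,a}$ with $a$ real. Its leading term shows that $e^{-Rt}V(z)$ has a limit $V_\infty$ as $t\to\infty$. This limit is fixed by the flow, so it is $R$-invariant. Along a subsequence, $e^{-St_j}$ converges to an isometry $O$ commuting with $R$. Hence $V(z)=OV_\infty$ is $R$-invariant.

The projectors onto $V(z)$ therefore satisfy
$$P(\phi_tz)=e^{-St}P(z)e^{St}.\tag{13}$$
If $\operatorname{Re}\lambda\ne\operatorname{Re}\nu$, the block $\Pi_\lambda P(z)\Pi_\nu$ vanishes by $R$-invariance. Otherwise, by (13), its entries are bounded functions with $f\circ\phi_t=e^{(\nu-\lambda)t}f$.

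The monomials in the complex eigen-coordinates of $A_h$ span a dense subspace of $L^2(\mu)$. They are eigenfunctions of the unitary group $f\mapsto f\circ\phi_t$, with exponents in $\Lambda$. An eigenfunction with any other exponent is orthogonal to all of them, and so vanishes. This proves (12).

(ii) The group $\Lambda$ is free abelian of finite rank. For each element of a basis of $\Lambda$, a product of integer powers of the phases of the eigen-coordinates is a unimodular eigenfunction with that exponent. Extend this choice multiplicatively. Outside an invariant null set, we obtain functions $h_\gamma$, $\gamma\in\Lambda$, with
$$|h_\gamma|=1,\qquad h_{\gamma+\gamma'}=h_\gamma h_{\gamma'},\qquad h_\gamma\circ\phi_t=e^{\gamma t}h_\gamma.$$
Let $P_0$ be the projector onto $V_0$, and put
$$P(z)=\sum_{\nu-\lambda\in\Lambda}h_{\nu-\lambda}(z)\,\Pi_\lambda P_0\Pi_\nu.$$
By Kronecker's theorem, the character $\gamma\mapsto h_\gamma(z)$ is a pointwise limit of characters $\gamma\mapsto e^{\gamma t}$. Hence $P(z)$ is a limit of the projectors $e^{-St}P_0e^{St}$ onto $e^{-Mt}V_0$. It is therefore a real projector with $R$-invariant range. It satisfies (13) by construction, so its range is a covariant field. ∎

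We can now say exactly when the Kalman decomposition misses an accessible QND variable.

**Theorem 4.4.** *Let $n_1\ge1$ and let $A_{co}$ be Hurwitz. There is an accessible QND variable that is not a function of $p_h$ if and only if one of the following holds:*

*(a) $p_h$ is not oscillatory;*

*(b) $p_h$ is oscillatory, and there is a subspace $V_0$, invariant modulo $\Lambda$, such that $e^{Mt}V_0$ is degenerate for every real $t$.*

*If no two distinct eigenvalues of $A_{co}$ differ by an element of $\Lambda$, the subspace condition in (b) says that $A_{co}^\top$ has a degenerate invariant subspace.*

*Proof:* Assume (a). We first construct a function $\theta$ with $\theta(\phi_tz)=\theta(z)+t$ almost everywhere.

- If $A_h$ has a left eigenvector $v$ with eigenvalue $\lambda\notin i\mathbb R$, take $\theta(z)=\log|v^\top z|/\operatorname{Re}\lambda$.
- Otherwise $A_h$ has a Jordan chain $v^\top A_h=\lambda v^\top$, $w^\top A_h=\lambda w^\top+v^\top$. Take $\theta(z)=\operatorname{Re}(w^\top z/v^\top z)$.

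For any $\xi_0\ne0$, the map $\xi(z)=e^{-M\theta(z)}\xi_0$ satisfies $e^{Mt}\xi(\phi_tz)=\xi(z)$. Its rational multiples thus satisfy (8), and $\xi(p_h)^\top x_{co}$ is the required variable.

Assume (b). Degeneracy is a closed condition, so Lemma 4.3(ii) gives a covariant field of degenerate subspaces. Choose a Borel unit vector $\xi(z)\in\operatorname{rad}V(z)$ and apply Theorem 4.3.

Conversely, suppose that such a variable exists and that $p_h$ is oscillatory. Theorem 4.3 gives a covariant field that is degenerate on a set of positive measure. By Fubini's theorem, (11) and Lemma 4.3(i), some value $V_0=V(z)$ is invariant modulo $\Lambda$ and has $e^{-Mt}V_0$ degenerate for a set of $t$ of positive measure. Fix a basis of $V_0$. The determinant of $\omega$ on its image under $e^{-Mt}$ is analytic in $t$, so it vanishes identically. This is (b). ∎

## V. The Complexity of Finding QND Variables

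Corollary 4.1 involves all invariant subspaces, and there may be exponentially many even when the spectrum is simple. We show that no efficient test can replace it unless $\mathrm P=\mathrm{NP}$.

Pfaffians of matrices of the following type were studied by Sundquist [20]. We give a direct argument, which also identifies the kernel.

**Lemma 5.1.** *Let $\lambda_1,\dots,\lambda_{2k}$ be distinct points of the open left half-plane, with sum $\sigma$. Let $c>0$, $w(s)=s^2+cs$, and*
$$\Theta_{jl}=\frac{w(\lambda_j)-w(\lambda_l)}{\lambda_j+\lambda_l}.\tag{14}$$
*If $\sigma\ne-c$, then $\Theta$ is invertible. If $\sigma=-c$, its kernel is two-dimensional and contains a vector with no zero entry.*

*Proof:* For $b\in\mathbb C^{2k}$, put
$$f(s)=\sum_lb_l\frac{w(s)-w(\lambda_l)}{s+\lambda_l}=\sum_lb_l\Big(s+c-\lambda_l-\frac{2c\lambda_l}{s+\lambda_l}\Big).$$
This has the form $f_1s+f_0+\sum_lr_l/(s+\lambda_l)$, with $r_l=-2c\lambda_lb_l$. It satisfies
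$$f(0)=f_0-2cf_1,\qquad \sum_lr_l=2c(f_0-cf_1).\tag{15}$$
These two equations determine $f_1$ and $f_0$ from the residues. Hence $b\mapsto f$ is a bijection onto the functions of this form that satisfy (15).

Now $\Theta b=0$ means that $f$ vanishes at every $\lambda_j$. Equivalently,
$$f(s)=(\alpha s+\beta)\prod_l\frac{s-\lambda_l}{s+\lambda_l}$$
for some $\alpha,\beta$. The product equals $1$ at $s=0$, and it equals $1-2\sigma/s+2\sigma^2/s^2+O(s^{-3})$ at infinity. Thus
$$f(0)=\beta,\quad f_1=\alpha,\quad f_0=\beta-2\sigma\alpha,\quad \sum_lr_l=2\sigma^2\alpha-2\sigma\beta.$$
Equations (15) become
$$(\sigma+c)\alpha=0,\qquad(\sigma+c)\beta=(\sigma+c)^2\alpha.$$
If $\sigma\ne-c$, they force $\alpha=\beta=0$. If $\sigma=-c$, both parameters are free, and $(\alpha,\beta)=(0,1)$ makes every residue nonzero. ∎

**Theorem 5.1.** *Given positive integers $\kappa_1,\dots,\kappa_n,c$ with $\sum_j\kappa_j\ne c$, one can construct in polynomial time a Hurwitz stable system with $n$ modes, one input field and rational $H,C$, whose nonzero maximal linear QMFSs are in bijection with the sets $\mathcal I\subset\{1,\dots,n\}$ satisfying*
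$$\sum_{j\in\mathcal I}\kappa_j=c.\tag{16}$$
*Consequently, it is NP-hard to decide whether a Hurwitz stable system with one input field has a nonconstant QND variable.*

*Proof:* Set $\lambda_j=-\kappa_j/2+ij$ and $\lambda_{n+j}=\lambda_j^*$ for $j=1,\dots,n$. Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_{2n})$, let $\tilde B$ have rows $[1\ \ w(\lambda_j)]$, and define $\Theta$ by (14). Then
$$D\Theta+\Theta D+\tilde B\mathbb J_1\tilde B^\top=0,\tag{17}$$
and $\Theta$ is invertible by Lemma 5.1.

Let $Z=\begin{bmatrix}I_n&I_n\\-iI_n&iI_n\end{bmatrix}$. The matrices $ZDZ^{-1}$, $Z\tilde B$ and $Z\Theta Z^\top$ are real and rational. Skew-symmetric Gaussian elimination finds, in polynomial time, a rational $T_0$ such that $T=T_0Z$ satisfies $T\Theta T^\top=\mathbb J_n$. By (17), the rational matrices
$$A=TDT^{-1},\qquad B=T\tilde B$$
satisfy (2). They define a Hurwitz stable system with $m=1$.

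The transposed rows $v_j$ of $T^{-1}$ are eigenvectors of $A^\top$, and $v_j^\top\mathbb J_nv_l=\Theta_{jl}$. The spectrum is simple. The real invariant subspaces are therefore the spaces $V_{\mathcal I}$ whose complexifications are spanned by $v_j,v_{n+j}$ for $j\in\mathcal I$.

The eigenvalues on $V_{\mathcal I}$ sum to $-\sum_{j\in\mathcal I}\kappa_j$. By Lemma 5.1, $\operatorname{rad}V_{\mathcal I}$ is two-dimensional if (16) holds, and zero otherwise. In the first case, the kernel vector with no zero entry shows that $V_{\mathcal I}$ is the smallest invariant subspace containing this radical. Different solutions of (16) thus give different radicals, and Proposition 3.1 yields the bijection.

Solvability of (16) is the NP-complete Subset Sum problem [21], and the excluded case $\sum_j\kappa_j=c$ is trivial. Corollary 4.1 completes the proof. ∎

**Example 5.1.** Take $n$ even, $\kappa_j=1$ and $c=n/2$. The Kalman decomposition of the resulting system has only a $co$ part. Nevertheless, the system has $\binom{n}{n/2}$ distinct maximal linear QMFSs.

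## VI. Applications

Two physical models illustrate the nonlinear QND variables found above.

**Example 6.1.** Consider the opto-mechanical system of [3], analysed in [5], with an added cavity detuning $\Delta$. Its Hamiltonian and coupling operator are
$$\Omega(a_1^*a_1-a_2^*a_2)+\Delta a_3^*a_3+2g(q_1+q_2)q_3\qquad\text{and}\qquad\sqrt\kappa\,a_3,$$
where $\Omega,g,\kappa>0$. For every $\Delta$, the observable variables are
$$x_{co}=\begin{bmatrix}q_3\\p_3\end{bmatrix},\qquad p_h=\frac1{\sqrt2}\begin{bmatrix}p_2-p_1\\q_1+q_2\end{bmatrix},$$
with $A_{co}=-\frac\kappa2I_2+\Delta\mathbb J_1$ and $A_h=\Omega\mathbb J_1$.

Here $\Lambda=i\Omega\mathbb Z$, and the degenerate subspaces of $\mathbb R^2$ are the lines. A line is invariant modulo $\Lambda$ exactly when the eigenvalues $-\kappa/2\pm i\Delta$ lie in one coset. By Theorem 4.4, accessible QND variables other than functions of $p_h$ exist if and only if
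$$2\Delta/\Omega\in\mathbb Z.$$
The first three nonnegative resonances give the following.

- For $\Delta=0$, any one cavity quadrature can be added to the QMFS $p_h$.
- For $\Delta=\Omega/2$, one can add $q_3\cos(\vartheta/2)+p_3\sin(\vartheta/2)$, where $\vartheta\in[0,2\pi)$ is the polar angle of $p_h$.
- For $\Delta=\Omega$, one can add the quadratic variable $(p_2-p_1)q_3+(q_1+q_2)p_3$.

In each case, the coefficient vector of $x_{co}$ spans a covariant field of lines, so Theorem 4.3 applies.

**Example 6.2.** Take one mode with zero Hamiltonian, coupled to two fields through $\sqrt\kappa\,q$ and $\sqrt\kappa\,p$. Then $A=0$, the system is controllable, and the mode undergoes random displacements. The unitaries $e^{i\sqrt{2\pi}q}$ and $e^{i\sqrt{2\pi}p}$, used for displacement sensing in [22], generate a QMFS. They are not both functions of a single quadrature. Thus modular variables cannot be omitted from Theorem 4.2, and the bound $2d\le\dim\operatorname{Ker}A$ is attained.

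## VII. Conclusion

We have characterized the QMFSs that can be built from the observable variables of a linear quantum system. For controllable systems the classification covers all observables, and modular variables are the only addition to functions of linear QMFSs. When the $co$ subsystem is Hurwitz stable, Theorem 4.4 states exactly when $p_h$ accounts for every accessible QND variable. Detecting the remaining variables is NP-hard in general, although it is easy for Hurwitz stable passive systems. Observables that depend on the unobservable variables, such as the photon number of a decoherence-free mode, are not classified here.
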